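# Where Sensor Noise Makes DNN-Controlled Systems Verifiable: A Spectral Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier certificates give qualitative and quantitative safety guarantees for systems controlled by deep neural networks (DNNs) through noisy sensors. When their synthesis times out, it is unclear whether any method could have succeeded. We answer this question for linear plants with arbitrary ReLU controllers and uniform sensor noise, assuming no robustness to errors in the dynamics. If the plant has no nontrivial Jordan block on the unit circle, every system that is safe with a margin has a semialgebraic barrier certificate, and qualitative verification is decidable up to margins. If it has such a block, eight fully actuated copies of the plant make verification undecidable. For hyperbolic plants, the infinite-horizon safety probability is computable outside a null set of parameters. If the plant is also invertible, neural barrier certificates enclose this probability arbitrarily tightly. Finally, for nine single integrators the qualitative problem is decidable up to margins, but safety probability 0.99 cannot be distinguished from 0.01 at any noise radius in $(0,1]$.

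## 1 Introduction

A DNN controller sees its plant only through imperfect sensors. Zhi et al. [22] model this by $s_{t+1}=f(s_t,\pi(s_t+\delta_t))$, where the observation is noisy and the plant evolves exactly. Their framework first seeks a neural barrier certificate (NBC) for almost-sure safety, and then seeks NBCs that bound the safety probability. Either search can time out, and they leave open what determines the tightness of the bounds. We ask for which systems such a framework can be complete.

Existing theory covers two neighbouring models. Without noise, safety is undecidable even for the plant $f(s,a)=a$ [17]. If safety survives small disturbances of the *state*, it can be verified [4,9,16]. Sensor noise falls between the two. It stops the controller from reading fine detail, but the plant can still store that detail exactly. For example, an uncontrolled rotation tolerates any sensor noise, while arbitrarily small state disturbances drive it out of every bounded set.

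We show that for linear plants the answer lies in the open-loop spectrum. Exponential instability is harmless, and so are irrational rotations. The obstacle to qualitative verification is polynomial growth, as in the double integrator.

**Contributions.**

1. We characterize the plant matrices for which qualitative verification is decidable up to margins, for all controllers and any number of copies of the plant. Semialgebraic certificates are complete for exactly these matrices.
2. For hyperbolic plants, we show that the safety probability is computable outside a null set of parameters. We also obtain arbitrarily tight NBCs when the plant is invertible.
3. We exhibit a plant for which qualitative verification is possible and quantitative verification is not.

The proofs of Theorems 2–5 are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm and its operator norm, $Y^{+\eta}$ for the closed $\eta$-neighbourhood of $Y$, and $a^+=\max(a,0)$. A *PWA function* is a continuous piecewise affine function with finitely many pieces and rational data. These are the functions computed by rational ReLU networks [3].

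### 2.1 DNN-Controlled Systems

An *instance* consists of:

- a plant matrix $A\in\mathbb Q^{n\times n}$ and a PWA policy $\pi:\mathbb R^n\to\mathbb R^n$;
- a rational initial box $S_0$ with nonempty interior;
- a PWA function $h:\mathbb R^n\to\mathbb R$ with bounded sublevel sets;
- a rational noise radius $r>0$ and a rational threshold $\theta$.

The safe set is $X_\theta=\{h\le\theta\}$, and $S_u$ is its complement. An *$r$-trajectory* satisfies
$$s_{t+1}=As_t+\pi(s_t+\delta_t),\qquad \|\delta_t\|\le r .$$
Any input matrix is absorbed into $\pi$, so our positive results include underactuated plants.

**State Perturbations.** In probabilistic statements, $s_0$ is uniform on $S_0$, each $\delta_t$ is uniform on $[-r,r]^n$, and all are independent. The *safety probability* is
$$p(r,\theta)=\mathbb P[s_t\in X_\theta\text{ for all }t].$$
This is the system-level quantity evaluated in [22].

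**Plants.** The matrix $A$ is *hyperbolic* if it has no eigenvalue of modulus one. It is *resonant* if some eigenvalue of modulus one has a Jordan block of size at least two. We write $A^{\oplus k}$ for $k$ uncoupled copies of $A$, driven by a common controller.

### 2.2 Barrier Certificates

A *qualitative certificate* is a function $B$ such that $\{B\le0\}$ contains $S_0$, lies in $X_\theta$, and is invariant under all $r$-trajectories. This is [22, Theorem 8] with $k=1$.

Put $\mathcal PB(s)=\mathbb E_\delta B(As+\pi(s+\delta))$. *Quantitative certificates* are functions $B_{\rm low},B_{\rm up}:\mathbb R^n\to[0,1]$ such that, for some $\gamma\in(0,1)$,
$$B_{\rm low}=1\text{ on }S_u,\qquad \mathcal PB_{\rm low}\le B_{\rm low}\text{ on }X_\theta,\qquad B_{\rm up}\le\gamma\mathcal PB_{\rm up}\text{ on }X_\theta. \tag{1}$$
As in [22, Theorems 2 and 3], optional stopping gives
$$1-\mathbb EB_{\rm low}(s_0)\le p(r,\theta)\le1-\mathbb EB_{\rm up}(s_0). \tag{2}$$
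The upper-bound rule in [22] also asks that $B_{\rm up}\ge\epsilon$ on $S_0$ and $B_{\rm up}\le\epsilon'<\epsilon$ on $S_u$. We omit these conditions. The bound does not need them, and they cannot both hold, since optional stopping would give $B_{\rm up}(s_0)\le\epsilon'$.

## 3 Verification Problem and Our Classification

### 3.1 Problem Statement

An instance is *safe* if all $r$-trajectories from $S_0$ stay in $X_\theta$. By continuity, this is equivalent to almost-sure safety from every initial state.

**Definition 1 (Margin).** An instance is *safe with margin* $\eta>0$ if it stays safe when $(S_0,r,\theta)$ is replaced by $(S_0^{+\eta},r+\eta,\theta-\eta)$.

The dynamics are not perturbed in this definition. Along the family indexed by $\eta$, at most one instance is safe without a margin.

**Definition 2 (Decidability up to Margins).** Qualitative verification (QV) is *decidable up to margins* for a class of plants if there is an algorithm that never errs, and that terminates on every instance that is unsafe or safe with some margin.

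Quantitative verification over infinite time horizons (QVITH) asks for certified bounds on $p(r,\theta)$ of any prescribed accuracy.

### 3.2 Overview of the Classification

**Theorem 1 (Classification).** *For a rational square matrix $A$, the following are equivalent.*

- (a) *$A$ is not resonant.*
- (b) *For every $k$, each instance with plant $A^{\oplus k}$ that is safe with a margin has a semialgebraic qualitative certificate.*
- (c) *For every $k$, QV is decidable up to margins for $A^{\oplus k}$.*
- (d) *QV is decidable up to margins for $A^{\oplus8}$.*

*A single algorithm works for all non-resonant plants.*

*Proof.* Theorem 2 gives (a)⇒(b). For (b)⇒(c), run two searches in parallel. The first looks for an unsafe trajectory of each length. The second enumerates formula templates for $\{B\le0\}$ and asks whether some real coefficients make the template a certificate. Each question is a decidable sentence over the reals [20]. The implication (c)⇒(d) is trivial, and Theorem 4 gives (d)⇒(a). ∎

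The table adds our quantitative results.

| Class of plants | QV up to margins | QVITH |
|---|---|---|
| Hyperbolic | decidable | computable outside a null set of $(r,\theta)$ |
| Non-resonant | decidable | uncomputable on an open set of $(r,\theta)$, already for $I_9$ |
| $A^{\oplus8}$, for any resonant $A$ | undecidable | uncomputable on an open set of $(r,\theta)$ |

## 4 Qualitative and Quantitative Safety Verification

### 4.1 Qualitative Safety Verification

**Theorem 2 (Completeness).** *If $A$ is not resonant, every instance that is safe with a margin has a continuous semialgebraic qualitative certificate.*

*Intuition.* In hyperbolic directions, rounding errors can be converted into sensor noise. In periodic directions, finitely many rational actions generate a lattice. Irrational rotations are the main difficulty, because rounding errors accumulate and no lattice is invariant. We show that each class of mutually reachable states either allows free local movement or lies in finitely many cosets of a smaller semialgebraic group. Induction on the dimension of the group then produces an exact invariant.

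### 4.2 Quantitative Safety Verification over Infinite Time Horizon

**Theorem 3 (Tight Bounds).** *Let $A$ be hyperbolic, and fix $h$, $r_0>0$ and $\theta_1$. There is an integer $N$ with the following property. For every policy $\pi$, outside a union of $N$ monotone curves in $\{r\ge r_0,\ \theta\le\theta_1\}$, the statements below hold for every initial box.*

1. *Almost every trajectory that stays safe reaches a state with a neighbourhood that is safe with a margin.*
2. *An algorithm outputs rational bounds $l_T\le p(r,\theta)\le u_T$ with $u_T-l_T\to0$.*
3. *If $A$ is invertible, then for each $\varepsilon>0$ there are ReLU networks satisfying (1) whose bounds (2) differ by at most $\varepsilon$.*

*Each line $r+\theta=\mathrm{const}$ contains at most $N$ exceptional points. The algorithm is the same for all instances, and its bounds are valid at exceptional points too.*

*Intuition.* The controller cannot detect a small displacement in an unstable direction that shrinks backwards in time. Safe trajectories therefore accumulate on whole unstable discs of safe states. Unless the parameters are exceptional, such a disc lies near one that is safe with a margin, and noise can steer the system there. The number $N$ counts cells at the scale of the noise and does not depend on the network.

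## 5 Limits of Verification

In this section $h=\|\cdot\|$, and the plants are fully actuated.

### 5.1 Resonant Plants

**Theorem 4 (Undecidability).** *Fix a resonant rational $m\times m$ matrix $A$ and a rational $r_0\in(0,1)$. Let $S_0=[-1,1]^{8m}$. From a two-counter machine one can compute a policy for $A^{\oplus8}$ and a number $\theta_0\ge2$ such that:*

- *if the machine does not halt, all $1$-trajectories from $S_0^{+1}$ stay in $X_{\theta_0}$;*
- *if it halts, then $p(r,\theta)=0$ for all $r\in[r_0,1]$ and $\theta\le2\theta_0$.*

The instance with parameters $(r_0,2\theta_0)$ is thus either safe with margin $1-r_0$ or unsafe with probability one.

*Intuition.* A Jordan block holds a tiny velocity exactly and slowly turns it into a visible displacement. By waiting, the controller can compare numbers far below the noise level without destroying them.

### 5.2 Separating Qualitative from Quantitative Verification

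**Theorem 5 (Separation).** *Let $A=I_9$. There is a box $S_0$ such that from a two-counter machine one can compute a policy and a number $\theta_0>0$ with the following property. For all $r\in(0,1]$ and $\theta\in[\theta_0,2\theta_0]$, we have $p(r,\theta)\ge0.99$ if the machine does not halt, and $p(r,\theta)\le0.01$ if it halts.*

Consequently, no sound proof system with effectively checkable certificates gives tight bounds for all policies on this plant, although Theorem 1 applies to it.

*Intuition.* Rare observations near the edge of the noise interval reveal fine detail. An ever slower clock leaves time to collect them, so the error probabilities of a simulated computation are summable. Almost-sure safety cannot benefit from this, because it tolerates no error.

## 6 Related Work

**Decidability and Noise.** Schilling and Zimmermann [17] and Korda [11] prove undecidability results for noise-free ReLU feedback. The plant in [17] has $A=0$, which falls in the first row of our table. Fränzle [9], Asarin and Bouajjani [4], and recently Blanc [6] obtain positive results under perturbations of the dynamics. Combined with the shadowing lemma [7], that approach handles QV for hyperbolic plants, but it does not reach the unit circle. D'Costa et al. [8] decide pseudo-reachability for diagonalisable systems without feedback.

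**Imprecise Observations.** The closest positive results we know concern timed automata with enlarged guards [15] and lazy hybrid automata [1,2]. They have exact flows and imprecise sensing, with finitely many constant or diagonal rates. Theorem 2 allows a continuum of actions and irrational rotations. Henzinger and Raskin [10] show that topological robustness alone does not remove undecidability. Theorem 4 has a fixed positive tolerance and identifies the plants responsible.

**Converse Barrier Theorems.** Ratschan [16] assumes robustness of the dynamics. Xue and Ong [21] obtain reach-avoid certificates from discounted value functions, a device we borrow for Theorem 3(3). Their target set is given. For pure safety, the main step is to show that an effectively enumerable target captures almost all safe behaviour.

**Techniques.** Lemma 3 adapts Cartan's proof of the closed subgroup theorem and parallels the theory of pseudogroups of isometries [13]. Our rounding of actions follows Bárány and Grinberg [5]. The unstable-disc argument has an analogue in Bowen's theory of attractors [7]. Slow clocks with summable errors were used for chemical reaction networks by Soloveichik et al. [18], where a similar separation occurs.

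## 7 Conclusion and Future Work

For linear plants under sensor noise, resonance is the exact obstruction to qualitative verification in the sense of Theorem 1. Hyperbolicity also permits tight quantitative verification, while single integrators do not. We have not classified QVITH for each individual non-resonant matrix, and irrational rotations remain open. Our proofs give no useful complexity bounds. Nonlinear plants and other noise distributions are further directions.

---

# Appendix

## A Background

We use three standard facts.

- First-order definable sets over the real field are semialgebraic [20]. We allow real coefficients.
- Compact subgroups of $O(d)$ are real algebraic [14].
- (Shapley–Folkman [19].) A point of $\sum_i\operatorname{conv}F_i\subseteq\mathbb R^n$ can be written as $\sum_ip_i$ with $p_i\in\operatorname{conv}F_i$, and with $p_i\in F_i$ for all but at most $n$ indices.

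Let $\ell\ge1$ be a Lipschitz constant of $h$. Let $E_s$ and $E_u$ be the stable and unstable subspaces of $A$, and put $E_h=E_s\oplus E_u$.

**Lemma 1 (Shadowing).** *There is a constant $C\ge1$, depending only on $A$, with the following property. Suppose a finite sequence satisfies $s_{j+1}=As_j+\pi(y_j)+w_j$, where $\|y_j-s_j\|\le r'$, $w_j\in E_h$ and $\|w_j\|\le\kappa$. Then it stays within $C\kappa$ of an $(r'+C\kappa)$-trajectory.*

*Proof.* Put $e_j=\sum_{i<j}A^{j-1-i}w_i^s-\sum_{i\ge j}A^{j-1-i}w_i^u$. Then $e_{j+1}=Ae_j+w_j$, and geometric decay gives $\|e_j\|\le C\kappa$. The sequence $s_j-e_j$ is a trajectory with observations $y_j$. ∎

**Lemma 2 (Escape).** *Let $O$ be open with bounded complement, and let $Z$ be the set of states from which no $r$-trajectory meets $O$. Then $Z$ is compact, and almost every trajectory that avoids $O$ satisfies $\operatorname{dist}(s_t,Z)\to0$. If $Z$ is empty, $O$ is met almost surely.*

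*Proof.* By continuity, a finite trajectory into $O$ survives small changes of its initial state and noise. Hence $Z$ is closed. Fix $\varepsilon>0$. By compactness, there are $T$ and $c>0$ such that from every state outside $O$ at distance at least $\varepsilon$ from $Z$, the set $O$ is met within $T$ steps with probability at least $c$. Infinitely many visits to such states therefore lead to $O$ almost surely. ∎

## B Supplementary Materials for Section 4

### B.1 Automata Acting by Isometries

Fix $R\in O(d)$ with no root of unity among its eigenvalues. Let $\mathbb T$ be the closure of $\{R^t:t\ge0\}$, a compact abelian group. Let $\mathcal G$ be the group of maps $g(z)=\tau z+v$ with $\tau\in\mathbb T$ and $v\in\mathbb R^d$, and write $\operatorname{lin}g=\tau$. Using the Euclidean norm, define
$$d(g,g')=\max_{|z|\le1}|gz-g'z|,\qquad |u|=d(u,1).$$
This metric is proper and left-invariant. In particular, $d(gu,g)=|u|=|u^{-1}|$.

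Let $G\le\mathcal G$ be a closed semialgebraic subgroup. An *automaton over $G$* has finitely many modes and edges $e=(q,P_e,a_e,q')$. The guard $P_e\subseteq G$ is compact and semialgebraic, and $a_e\in G$. We require elements $\tau_q\in\mathbb T$ such that every edge satisfies
$$\operatorname{lin}a_e=\tau_{q'}^{-1}R\tau_q. \tag{3}$$

A state is a pair $x=(q,g)$, and we write $xu=(q,gu)$. States in different modes are at infinite distance. A *$\sigma$-step* along $e$ leads from $(q,g)$ to $(q',a_eg)$, provided $d(g,P_e)\le\sigma$. A *step* is a $0$-step.

Write $x\Rightarrow_\sigma y$ if, for every $\varepsilon>0$, a possibly empty sequence of $(\sigma+\varepsilon)$-steps leads from $x$ to within $\varepsilon$ of $y$. Write $\Leftrightarrow_\sigma$ when both directions hold. For sets, $I\Rightarrow_\sigma J$ means that each $y\in J$ satisfies $x\Rightarrow_\sigma y$ for some $x\in I$.

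Right multiplication commutes with the edge maps, so
$$x\Rightarrow_\sigma y\quad\text{implies}\quad xu\Rightarrow_{\sigma+|u|}yu. \tag{4}$$
Applying (4) with small $u$ shows that $\Rightarrow_\sigma$ is transitive and that $\{(x,y,\sigma):x\Rightarrow_\sigma y\}$ is closed. Put $[x]=\{y:x\Leftrightarrow_0y\}$.

**Lemma 3 (Classes).** *Every state $x$ is of one of two types.*

- Full: *for every $\sigma>0$, we have $x\Leftrightarrow_\sigma y$ for all $y$ near $x$.*
- Thin: *$[x]$ lies in finitely many cosets $\{q\}\times gL$ of a closed semialgebraic subgroup $L\le G$ with $\dim L<\dim G$.*

*Proof.* First suppose $[x]\ne\{x\}$. Each $y\in[x]$ has paths approaching some other point of $[x]$, with slack tending to zero. Infinitely many of them share a first edge. Hence $y$ has a step that ends in $[x]$. In all cases, therefore, $[x]$ is closed and bounded, and so compact.

*A Lie algebra.* Let $H_\varepsilon=\{u\in G:x\Leftrightarrow_\varepsilon xu\}$, a closed set. By (4), $u\in H_\varepsilon$ implies $u^{-1}\in H_{\varepsilon+|u|}$. Also by (4),
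$$u_1,\dots,u_m\in H_\varepsilon\ \text{ and }\ |u_j\cdots u_1|\le\varepsilon'\text{ for all }j\quad\text{imply}\quad u_m\cdots u_1\in H_{\varepsilon+\varepsilon'}. \tag{5}$$
Let $\mathfrak g$ be the Lie algebra of $G$. Let $\mathfrak l$ consist of those $X\in\mathfrak g$ such that, for every $\varepsilon>0$, we have $e^{tX}\in H_\varepsilon$ for all small $|t|$. It is closed under scalar multiplication. Consider the formulas
$$e^{t(X+Y)}=\lim_m\big(e^{tX/m}e^{tY/m}\big)^m,\qquad e^{t^2[X,Y]}=\lim_m\big(e^{tX/m}e^{tY/m}e^{-tX/m}e^{-tY/m}\big)^{m^2}.$$
All partial products tend to $1$ as $t\to0$, uniformly in $m$. So (5) shows that $\mathfrak l$ is a subalgebra. Let $L$ be its connected Lie subgroup. For a basis $X_1,\dots,X_k$ of $\mathfrak l$, the products $e^{t_1X_1}\cdots e^{t_kX_k}$ give local coordinates on $L$. Thus (5) also gives, for each $\varepsilon>0$,
$$e^X\in H_\varepsilon\quad\text{for all sufficiently small }X\in\mathfrak l. \tag{6}$$
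If $\mathfrak l=\mathfrak g$, then $x$ is full. Assume $\mathfrak l\ne\mathfrak g$. If $[x]=\{x\}$, the trivial subgroup shows that $x$ is thin, so assume also $[x]\ne\{x\}$.

*Finitely many cosets.* Suppose $y,yu_i\in[x]$ and $u_i\to1$. By (4), $u_i\in H_{|u_i|}$. Write $u_i=e^{Y_i}e^{X_i}$, where $X_i\in\mathfrak l$, the $Y_i$ lie in a fixed complement of $\mathfrak l$, and both tend to zero. By (5) and (6), $e^{\pm Y_i}\in H_{\varepsilon_i}$ for some $\varepsilon_i\to0$.

If $Y_i\ne0$ infinitely often, let $Y$ be a limit point of $Y_i/\|Y_i\|$. Approximating $e^{tY}$ by integer powers of $e^{Y_i}$ and applying (5) gives $Y\in\mathfrak l$, a contradiction. Thus $[x]$ lies in $yL$ near $y$. By compactness, finitely many cosets cover $[x]$.

*The group is semialgebraic.* The class $[x]$ contains an infinite run $(q_t,g_t)$. By (3), $\tau_{q_t}\operatorname{lin}g_t=R^t\tau_{q_0}\operatorname{lin}g_0$. Hence $(q,g)\mapsto\tau_q\operatorname{lin}g$ maps the compact set $[x]$ onto $\mathbb T$. Finitely many cosets of $\operatorname{lin}L$ then cover $\mathbb T$, so $\mathfrak l$ projects onto the Lie algebra $\mathfrak t$ of $\mathbb T$.

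The identity component $\mathbb T^\circ$ contains a positive power of $R$, so it fixes no nonzero vector. All its weights are therefore nonzero, and $\mathfrak t$ contains an invertible matrix $\omega$. Write elements of $\mathfrak l$ as pairs of a linear and a translational part, so that
$$[(\omega,b),(\omega',b')]=(0,\omega b'-\omega'b).$$
The space $V=\{b:(0,b)\in\mathfrak l\}$ is $\mathfrak t$-invariant. After moving the origin, we may assume $(\omega,0)\in\mathfrak l$. Every $(\omega',b')\in\mathfrak l$ then has $\omega b'\in V$, and hence $b'\in V$. Therefore $L=\mathbb T^\circ\ltimes V$, which is closed and semialgebraic. ∎

**Proposition 1.** *For every automaton, every semialgebraic set $I$ of states and every $\sigma_0>0$, there is a semialgebraic set $J\supseteq I$ that is closed under steps and satisfies $I\Rightarrow_{\sigma_0}J$.*

*Proof.* We use induction on $\dim G$. In dimension zero all states are full, so only Step 3 is needed.

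*Step 1: no return after an exit.* Let $x$ be thin, and let $\Lambda\supseteq[x]$ be its finite union of cosets. An edge is an *exit* at $y\in\Lambda$ if it maps $y$ outside $\Lambda$. This depends only on the edge and the coset of $y$. For some $\rho>0$, there is no chain
$$x\Rightarrow_{2\rho}y\to z\Rightarrow_{2\rho}x',\qquad d(x,x')\le2\rho, \tag{7}$$
in which $y\to z$ is a $2\rho$-step along an exit. Otherwise, let $\rho\to0$ and pass to a convergent subsequence with a fixed edge and coset. The limit gives $z\in[x]\setminus\Lambda$, which is impossible. Put $N_x=\{xu:|u|<\rho\}$.

*Step 2: closing up near a thin state.* Let $0<\sigma\le\rho$, and let $I'\subseteq N_x$ be semialgebraic. We construct semialgebraic sets $D\supseteq I'$ and $E$ such that:

- (i) steps from $D$ end in $D\cup E$;
- (ii) $I'\Rightarrow_\sigma D\cup E$;
- (iii) no $z\in E$ and $x'\in N_x$ satisfy $z\Rightarrow_\sigma x'$.

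Take a finite $\sigma/3$-net $\{u_i\}$ of $\{|u|<\rho\}$. Let $\Sigma_i$ have state set $\Lambda$. It may take an edge $e$ at $y$ when $e$ is not an exit and $d(yu_i,P_e)\le\sigma/3$. Regard each coset $\{q\}\times gL$ as a mode. Then $\Sigma_i$ is an automaton over $L$ with labels $g'^{-1}a_eg$, and (3) holds with the elements $\tau_q\operatorname{lin}g$.

By uniform continuity, steps of $\Sigma_i$ with sufficiently small slack satisfy $d(yu_i,P_e)\le2\sigma/3$. Apply the induction hypothesis to $\Sigma_i$ and $\{x\}$ with half that slack, obtaining $J_i$.

Consider all pairs $(y,u)$ such that $xu\in I'$ and, for some $i$, both $y\in J_i$ and $d(u,u_i)\le\sigma/3$. Let $D$ consist of the states $yu$. Let $E$ consist of the successors of $yu$ by steps along edges that are exits at $y$. Since $d(yu,yu_i)=d(u,u_i)$, properties (i) and (ii) hold, and in fact $xu\Rightarrow_\sigma yu$. A violation of (iii), multiplied on the right by $u^{-1}$, would give a chain (7).

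*Step 3: gluing.* For full $x$, choose an open ball $N_x$ whose points are all $\Leftrightarrow_{\sigma_0}$-related to $x$. Finitely many balls $N_1,\dots,N_m$, each full or thin, cover the compact set of states that have a step. Choose a positive $\sigma\le\sigma_0$ below the radii of the thin balls.

For a semialgebraic set $I'$, define sets indexed by words $w$ in the thin indices. Start with $I_\emptyset=I'$. Let $(D_{wi},I_{wi})$ be the pair $(D,E)$ that Step 2 assigns to $I_w\cap N_i$. By (ii), (iii) and transitivity, $I_w\cap N_i$ is empty whenever $i$ occurs in $w$. Only finitely many of these sets are therefore nonempty, and their union $\Phi(I')$ is semialgebraic.

We have $I'\Rightarrow_\sigma\Phi(I')$. A state of $I_w$ in a thin ball $N_i$ belongs to $D_{wi}$. Hence every step from $\Phi(I')$ either starts in a full ball or ends in $\Phi(I')$.

Start with $J=\Phi(I)$. Whenever $J$ meets a full ball $N_i$ not yet treated, add $N_i\cup\Phi(\text{successors of }N_i)$ to $J$. This preserves $I\Rightarrow_{\sigma_0}J$ and stops after at most $m$ rounds. The final set is closed under steps. ∎

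### B.2 Proof of Theorem 2

Decompose $\mathbb R^n=E_h\oplus E_c$ with $E_c=E_p\oplus E_o$. Here $E_p$ belongs to the eigenvalues that are roots of unity, and $E_o$ to the other eigenvalues of modulus one. Subscripts denote components. Since $A$ is not resonant, it preserves a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $E_c$ and has finite order on $E_p$. The projection onto $E_p$ is rational, because it comes from the cyclotomic factors of the characteristic polynomial.

Let $\eta$ be the margin. Put $C'=C(\|A\|+2)$ and $\kappa=\eta/(\ell(C'+6))$.

*Step 1: finitely many actions.* Take a rational triangulation of a cube containing $X_\theta^{+r}$, with $\pi$ affine on each simplex. Make it fine enough that points $y,y'$ of a common simplex satisfy
$$\|y-y'\|\le\kappa,\qquad\|(\pi(y)-\pi(y'))_h\|\le\kappa,\qquad|(\pi(y)-\pi(y'))_c|\le\kappa/n.$$
Let $Y$ be its vertex set.

Choose a $\kappa$-dense lattice $\Gamma_h\subset E_h$. Choose an $A$-invariant lattice $\Gamma_p\subset E_p$ that contains $\pi(Y)_p$ and is $\kappa$-dense for $|\cdot|$. It exists because finitely many rational vectors with finite orbits generate a discrete group. On $\Gamma=\Gamma_h\oplus\Gamma_p\oplus E_o$, allow the moves
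$$\hat s\to A\hat s+\pi(y)+w\in\Gamma,\qquad y\in Y,\quad\|y-\hat s\|\le r+4\kappa,\quad w\in E_h,\quad\|w\|\le(\|A\|+2)\kappa. \tag{8}$$

Take $\Gamma\cap S_0^{+2\kappa}$ as the initial set. Only finitely many points of $\Gamma_h\oplus\Gamma_p$ occur in it or in a move, and we use them as modes. Represent the $E_o$-component as $g(0)$ with $g\in\mathcal G$, where $R=A|_{E_o}$. This gives an automaton over $\mathcal G$ with labels $z\mapsto Rz+\pi(y)_o$.

Apply Proposition 1 with $\sigma_0=\kappa$ and project back. We get a semialgebraic set $\hat J\supseteq\Gamma\cap S_0^{+2\kappa}$ that is closed under (8). Its points are limits of endpoints of runs from $S_0^{+2\kappa}$ that obey (8) with $r+6\kappa$ in place of $r+4\kappa$. Lemma 1 and the margin give $h\le\theta-\eta+\ell C'\kappa$ on $\hat J$.

*Step 2: removing the lattices.* Put
$$J_1=\hat J+\{u+v:u\in E_h,\ \|u\|\le\kappa,\ v\in E_p,\ |v|\le\kappa\}.$$
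This set contains $S_0$ and is closed under
$$s\to s'=As+\pi(y)+w,\qquad y\in Y,\quad\|y-s\|\le r+2\kappa,\quad w\in E_h,\quad\|w\|\le\kappa. \tag{9}$$
Indeed, write $s=\hat s+u+v$, and choose $u'\in E_h$ with $\|u'\|\le\kappa$ and $s'_h-u'\in\Gamma_h$. Then $s'=\hat s'+u'+Av$, where $\hat s\to\hat s'$ is a move (8) with disturbance $Au+w-u'$.

*Step 3: restoring all actions.* Let $J$ be the set of states $s$ for which there are sets $F_1,\dots,F_n\subset E_c$ with
$$s+F_1+\dots+F_n\subseteq J_1,$$
where each $F_i$ has at most $n+1$ points, has $|\cdot|$-diameter at most $\kappa/n$, and has $0$ in its convex hull. This set is semialgebraic, and $J_1\subseteq J\subseteq J_1^{+\kappa}$. Thus $S_0\subseteq J\subseteq X_\theta$.

Let $s\in J$, $\|y-s\|\le r$ and $s'=As+\pi(y)$. Put $F_i'=AF_i$ for $i\le n$. Let $F'_{n+1}$ consist of the vectors $(\pi(y')-\pi(y))_c$, where $y'$ ranges over the vertices of a simplex containing $y$. All $n+1$ sets have the three required properties. For $f\in F_1+\dots+F_n$,
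$$s'+Af+(\pi(y')-\pi(y))_c=A(s+f)+\pi(y')+(\pi(y)-\pi(y'))_h .$$
The right side is a move (9) from $s+f$. Hence $s'+F_1'+\dots+F'_{n+1}\subseteq J_1$.

By Shapley–Folkman, $0=\sum p_i$ with $p_i\in\operatorname{conv}F_i'$ for all $i$ and $p_j\in F_j'$ for some $j$. The $n$ sets $F_i'-p_i$ with $i\ne j$ witness $s'\in J$.

So $J$ is invariant, and by continuity so is its closure. The function $B=\operatorname{dist}(\cdot,J)$ is the required certificate. ∎

### B.3 Proof of Theorem 3

Choose a norm $|v|=\max(|v^s|,|v^u|)\ge\|v\|$ in which $A|_{E_s}$ and $(A|_{E_u})^{-1}$ are strict contractions. Let $D(\rho)=\{v\in E_u:|v|\le\rho\}$.

For $c=(r,\theta)$, write $c^\eta=(r+\eta,\theta-\eta)$. Let $K_c$ be the set of states from which all $r$-trajectories stay in $X_\theta$. This set is invariant. Put
$$K_c^\circ=\bigcup_{\eta>0}\operatorname{int}K_{c^\eta},\qquad F_c=\{s:s+D(r_0)\subseteq K_c\}.$$
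A compact set is safe with a margin exactly when it lies in $K_c^\circ$.

*Exceptional parameters.* Cover $X_{\theta_1}$ by sets $Y_1,\dots,Y_N$ of $|\cdot|$-diameter at most $r_0/2$. Call $c$ *exceptional for $i$* if $F_c$ meets $Y_i$ but no $F_{c^\eta}$ with $\eta>0$ does. The set $F_c$ shrinks when $r$ grows or $\theta$ falls. Two points exceptional for the same $i$ therefore cannot satisfy both $r'>r$ and $\theta'<\theta$. So these points lie on a monotone curve, with at most one on each line $r+\theta=\mathrm{const}$. Fix a parameter $c$ that is exceptional for no $i$.

**Lemma 4.** *If $s+D(\rho)\subseteq K_c$ for some $\rho>0$, then some $r$-trajectory from $s$ enters $K_c^\circ$.*

*Proof.* Let $s_t$ be the noise-free trajectory from $s$. For $v\in D(r_0)$, the sequence $s_j+A^{j-t}v$, $0\le j\le t$, is an $r_0$-trajectory with observations $s_j$. For large $t$ it starts in $s+D(\rho)$. Hence $s_t\in F_c$ for all large $t$.

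Fix such a $t$. Since $c$ is not exceptional, there are $\eta>0$ and $s'\in F_{c^\eta}$ with $|s_t-s'|\le r_0/2$. Put $w=(s_t-s')^s$ and $z=s_t-w$. Then $z+D(r_0/2)\subseteq K_{c^\eta}$. By the argument above, the noise-free trajectory $z_j$ from $z$ eventually stays in $F_{c^\eta}$. Moreover, $z_j+A^jw$ is an $r$-trajectory from $s_t$.

If $v\in E_s$ and $|v|\le\eta/(2\ell)$, then $K_{c^\eta}+v\subseteq K_{c^{\eta/2}}$. This follows by subtracting $A^jv$ from the $j$-th state of a trajectory. So $K_{c^{\eta/2}}$ contains a ball of fixed radius around each point of $F_{c^\eta}$. Since $A^jw\to0$, the trajectory $z_j+A^jw$ enters $K_c^\circ$. ∎

**Part (1).** Apply Lemma 2 to $O=S_u\cup K_c^\circ$. The resulting set $Z$ lies in $K_c$, so by Lemma 4 it contains no disc $s+D(\rho)$. Let $\mathcal E_T$ be the event that $s_0,\dots,s_T$ avoid $O$, and put $\mathcal E=\bigcap_T\mathcal E_T$. We must show that $\mathbb P[\mathcal E]=0$.

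Fix $\rho>0$. By compactness, there are $v_1,\dots,v_m\in D(\rho)$ and $\varepsilon>0$ such that every $s\in X_\theta$ has $\operatorname{dist}(s+v_i,Z)>\varepsilon$ for some $i$. The vector $\omega=(s_0,\delta_0,\dots,\delta_{t-1})$ is uniform on a box $\Omega_t$. Define its translate $\omega^i$ by
$$s_0\mapsto s_0+A^{-t}v_i,\qquad\delta_j\mapsto\delta_j-A^{j-t}v_i .$$
This leaves the first $t$ observations unchanged and moves $s_t$ to $s_t+v_i$.

The shifts decay geometrically backwards in time. So all $\omega^i$ lie in $\Omega_t$ except with probability at most $C_0\rho$, where $C_0$ is independent of $t$, $\rho$ and $m$. For fixed $T$, the shift of the coordinates that determine $\mathcal E_T$ tends to zero as $t\to\infty$. Continuity of translation in $L^1$ gives $\mathbb P[\omega\in\mathcal E_T,\ \omega^i\notin\mathcal E_T]\to0$. Since translations preserve volume,
$$\mathbb P[\mathcal E]\le\mathbb P[\mathcal E_t]\le C_0\rho+o(1)+m\,\mathbb P[\mathcal E_T,\ \operatorname{dist}(s_t,Z)>\varepsilon].$$
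By Lemma 2, the last probability has upper limit at most $\mathbb P[\mathcal E_T\setminus\mathcal E]$. Let $t\to\infty$, then $T\to\infty$, and then $\rho\to0$.

**Part (2).** Run the algorithm of Theorem 1 on all rational boxes in parallel. Let $Q_T$ be the union of the boxes declared safe within $T$ steps of this computation. Then $K_c^\circ\subseteq\bigcup_TQ_T\subseteq K_c$. Put
$$l_T=\mathbb P[\exists t\le T:\ s_0,\dots,s_t\in X_\theta,\ s_t\in Q_T],\qquad u_T=\mathbb P[s_0,\dots,s_T\in X_\theta].$$
Both are normalized volumes of rational polyhedral sets, so they can be computed exactly. We always have $l_T\le p\le u_T$ and $u_T\to p$. Part (1) gives $l_T\to p$.

**Part (3).** We first replace value functions by networks.

**Lemma 5.** *Let $v:\mathbb R^n\to[0,1]$ be continuous and constant outside a compact set. Suppose $v\le\gamma^2\mathcal Pv$ on a set $W$, where $0<\gamma<1$. For each rational $\beta\in(0,\frac12)$, there is a PWA function $w:\mathbb R^n\to[0,1]$ such that $w\ge v-2\beta$, $w=v$ wherever $v\in\{0,1\}$, and $w\le\gamma\mathcal Pw$ on $W$.*

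*Proof.* Choose a rational $\alpha\in(0,\beta)$ with $(1/\gamma-1)(\beta-\alpha)\ge2\alpha$. Take a PWA function within $\alpha$ of $v$, and let $\hat v$ be its minimum with $1-\alpha$. We still have $|\hat v-v|\le\alpha$. Put $w=(\hat v-\beta)^+/(1-\alpha-\beta)$. At points of $W$ where $w>0$ we have $v>\beta-\alpha$, so
$$\gamma\mathcal P(\hat v-\beta)\ge v/\gamma-\alpha-\beta\ge v+\alpha-\beta\ge\hat v-\beta.$$
This proves the last property, and the others are immediate. ∎

For continuous $\psi,\chi:\mathbb R^n\to[0,1]$, the contraction principle gives a continuous solution $v:\mathbb R^n\to[0,1]$ of
$$v=\max(\psi,\gamma^2\chi\,\mathcal Pv).$$
It satisfies $v\le\gamma^2\mathcal Pv$ on $\{\psi=0\}$. If $\tau$ is the hitting time of $\{\psi=1\}$, iterating the equation gives
$$\mathbb Ev(s_0)\ge\mathbb E\big[\gamma^{2\tau};\ \chi(s_t)=1\text{ for all }t<\tau\big]. \tag{10}$$

For the upper certificate, take $\chi=1$ and $\psi=\min(1,\operatorname{dist}(\cdot,X_\theta)/\kappa)$. The right side of (10) tends to $1-p$ as $\kappa\to0$ and $\gamma\to1$. Lemma 5 with small $\beta$ supplies $B_{\rm up}=w$.

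For the lower certificate, take a nonempty compact set $Q\subseteq K_c^\circ$. (If there is none, then $p=0$ and $B_{\rm low}=1$ suffices.) Let $J$ be the closure of the set reachable from $Q$ when a disturbance of norm at most $\kappa$ is added at each step. For small $\kappa$, Lemma 1 gives $J\subseteq X_\theta$. The set $J'$ of undisturbed successors of $J$ satisfies $(J')^{+\kappa}\subseteq J$. Take
$$\psi=(1-\operatorname{dist}(\cdot,J')/\kappa)^+,\qquad\chi=\min(1,\operatorname{dist}(\cdot,S_u)/\kappa).$$
Lemma 5 gives a function $w$ with $w=0$ on $S_u$, $w\le\mathcal Pw$ off $J$, and $\mathcal Pw=1$ on $J$. So $B_{\rm low}=1-w$ satisfies (1).

If $s_t$ has a density, then the pair $(s_t,s_t+\delta_t)$ has a joint density. Since $A$ is invertible, $s_{t+1}$ then has a density too. Trajectories therefore almost surely avoid the null set $\partial X_\theta$. By Part (1), the right side of (10) approaches $p$ as $Q$ exhausts $K_c^\circ$, $\kappa\to0$ and $\gamma\to1$. Taking $\beta$ small finishes the proof. ∎

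## C Supplementary Materials for Section 5

### C.1 Approximate Counters

Our machines start with both counters at zero. Their instructions are increments, decrements, zero tests and a halt. Decrements are applied only to positive counters. Halting is undecidable [12].

Fix $b\ge4$ and $\zeta\ne0$. A counter value $n_i$ is stored as a real or complex *level* $\xi_i\approx\zeta b^{-n_i}$, and $\xi_0$ is a scratch level. A *transfer* from $i$ to $j$ with factor $\alpha$ removes some amount from $\xi_i$ and adds $\alpha$ times that amount to $\xi_j$. What remains in $\xi_i$ is the *residue*.

To update counter $i$, we transfer from $i$ to $0$ with factor $\alpha$, and then from $0$ to $i$ with factor $1$. An increment uses $\alpha=1/b$ and a decrement uses $\alpha=b$.

**Lemma 6.** *Put $\varepsilon_k=|\zeta|/(100b^2(2b)^k)$. Suppose that initially $|\xi_0|,|\xi_1-\zeta|,|\xi_2-\zeta|\le\varepsilon_0$. As long as the residues in the $k$-th executed instruction have modulus at most $\varepsilon_k$, we have $|b^{n_i}\xi_i/\zeta-1|<0.1$ after each instruction.*

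*Proof.* An update with residues $e,e'$ replaces $\xi_i$ by $\alpha\xi_i+(1-\alpha)e+\xi_0-e'$ and $\xi_0$ by $e'$. In instruction $k$, the new level differs from $\alpha\xi_i$ by at most $2b\varepsilon_{k-1}$, and $n_i\le k$. The total relative error is at most $(\varepsilon_0+\sum_{k\ge1}2b^{k+1}\varepsilon_{k-1})/|\zeta|<0.1$. ∎

### C.2 Proof of Theorem 4

**Linear Algebra.** Resonance gives an eigenvalue $\lambda$ with $|\lambda|=1$ and complex linear forms $\nu\ne0$ and $\mu$ such that
$$\nu A=\lambda\nu,\qquad\mu A=\lambda(\mu+\nu).$$
Let $f$ be the minimal polynomial of $\lambda$ over $\mathbb Q$, and put $W_j=f(A)^j\mathbb R^m$. The subspaces $W_2\subseteq W_1$ are rational, $\nu$ vanishes on $W_1$, and $\mu$ vanishes on $W_2$.

Let $E$ be the real generalized eigenspace of $\lambda,\bar\lambda$. On $E$, write $A=R(I+N)$, with $R$ semisimple and $N$ nilpotent and commuting with $R$. The powers of $R$ are bounded, and $N^jE\subseteq W_j$ because $\lambda$ is a simple root of $f$. On $E$ we have $\mu R=\lambda\mu$ and $\mu N=\nu$. Fix $v\in E$ with $\nu(v)\ne0$.

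**Guarded Programs.** Six copies of the plant form registers $x=(x_0,\dots,x_5)$. A program is a finite graph whose edges carry a compact guard $P$ and a rational subspace $U\subseteq\mathbb R^{6m}$. A move along an edge replaces each $x_l$ by $Ax_l+u_l$, where $u\in U$.

The move is *strict* if $x\in P$ and $\|u\|\le M$. It is *loose* if $x\in P^{+3}$. Every guard includes the condition $\|x\|\le M$, where $M$ is a large constant depending only on $A$.

At time $t$, register $l$ has level $\xi_l=\lambda^{-t}\nu(x_l)$. Inputs in $W_1$ do not change it. We use two kinds of instruction.

- $\mathrm{Add}(c)$, for $c\in\mathbb Q^6$, is one edge. It allows the inputs with $u_l\in c_lw+W_1$ for a common $w\in\mathbb R^m$. It adds a scalar multiple of $c$ to the vector of levels.
- $\mathrm{Test}_\kappa(i,j)$, for $\kappa\in\{10^{-7},\frac12\}$, consists of an entry edge, a loop and an exit edge. All inputs lie in $W_1$. On the entry edge and the loop we also require $u_i,u_j\in W_2$. The entry guard is $\|x_i\|,\|x_j\|\le1$. The exit guard is $|\mu(x_j)|\ge\Theta$ and $|\mu(x_i)|\le\kappa\Theta/4$. Here $\Theta=8c_0/\kappa$ and $c_0=\max_{\|z\|\le4}|\mu(z)|$.

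Suppose a loose run takes the exit edge $\tau$ moves after entering a test. For $l=i,j$, the number $\mu(x_l)$ has become $\lambda^\tau(\mu(x_l)+\tau\nu(x_l))$. Therefore $\tau|\xi_j|\ge\Theta-2c_0$ and $\tau|\xi_i|\le\kappa\Theta/4+2c_0$, which gives
$$|\xi_i|<\kappa|\xi_j|. \tag{11}$$

Conversely, say that $x$ *represents* $a\in\mathbb R^6$ at time $t$ if $x_l=a_lR^tv$ for all $l$. The inputs $-a_lR^{t+1}Nv\in W_1$ preserve this representation. For small $a$, a strict $\mathrm{Add}(c)$ can add any small real multiple of $c$ to $a$.

If $a$ is small, $a_j\ne0$ and $|a_i|\le\kappa|a_j|/8$, then a strict run passes $\mathrm{Test}_\kappa(i,j)$. After $\tau$ moves, it holds the two tested registers at $a_lR^t(v+\tau Nv)$, which requires only inputs in $N^2E\subseteq W_2$. It exits at the first $\tau$ with $|\mu(x_j)|\ge\Theta$. At that time $|\mu(x_j)|\le2\Theta$, so the exit guard holds. Since $\tau|a_j|$ is bounded by a constant depending only on $A$, so are all states and inputs. The exit move restores the representation with inputs in $W_1$.

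**The Program.** Let $\kappa=10^{-7}$ and $b=256$, and let $\mathbf e_l$ be the unit vectors of $\mathbb Q^6$. The program begins with one move whose input is unrestricted. It then executes $\mathrm{Test}_\kappa(l,4)$ for $l=0,1,2,3$, followed by
$$\mathrm{Add}(16\mathbf e_1+16\mathbf e_2+\mathbf e_3);\quad\mathrm{Test}_\kappa(4,3).$$
Before each machine instruction, it shrinks the tolerance in register 4 by
$$\mathrm{Add}(\mathbf e_5);\quad\mathrm{Test}_\kappa(5,4);\quad\mathrm{Add}(\mathbf e_4);\quad\mathrm{Test}_\kappa(4,5).$$
An update of counter $i$ is
$$\mathrm{Add}(\alpha\mathbf e_0-\mathbf e_i);\quad\mathrm{Test}_\kappa(i,4);\quad\mathrm{Add}(\mathbf e_i-\mathbf e_0);\quad\mathrm{Test}_\kappa(0,4).$$
A zero test takes its zero branch through $\mathrm{Test}_{1/2}(3,i)$ and its other branch through $\mathrm{Test}_{1/2}(i,3)$. The halt instruction is a distinguished edge.

Consider a loose run, and put $\zeta=16\xi_3$ after the initialization. By (11), $\zeta\ne0$, the initial errors are at most $\kappa|\zeta|$, and the residues in instruction $k$ are at most $\kappa^{k+1}|\zeta|\le\varepsilon_k$. Lemma 6 and (11) show that every branch taken is correct. So a loose run reaches the halting edge only if the machine halts.

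If the machine halts, a strict run reaches that edge from any $x$ with $\|x\|\le\|A\|$. It uses exact counter levels, zero residues and nonzero tolerances, all on a sufficiently small scale.

**The Policy.** We define $\pi(y)=F(y)-A^{\oplus8}y$ for a bounded PWA map $F$. The next state is then $F(y)-A^{\oplus8}\delta$. For $r\le1$, the next observation is within $\Delta=\|A\|+1$ of $F(y)$.

Let $y_D$ be the observation of the six registers. Let $y_L$ and $y_F$ be the first coordinates of the two remaining copies. They hold a label and a flag. Number the program vertices by integers $q\ge0$.

Let $\operatorname{saw}:\mathbb R\to[-1,1]$ be a PWA function that is onto on each interval of length $r_0$ in $[-3\theta_0,3\theta_0]$. We fix $\theta_0$ below. Assign disjoint nondegenerate closed intervals $I_e\subset[-1,1]$ to the edges and to a restart symbol $*$.

For each guard $P$, choose a rational polyhedral set $\tilde P\subseteq P^{+2}$ with $P^{+1}\subseteq\operatorname{int}\tilde P$. For an edge $e$ from $q$ to $q'$, define the region
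$$O_e=\{y:\|y\|\le3\theta_0,\ \operatorname{saw}(y_L)\in I_e,\ |y_L-10\Delta q|\le2\Delta,\ y_F\ge5\Delta,\ y_D\in\tilde P\}.$$
Its *core* is the part where $\|y\|\le2\theta_0+1$, $\operatorname{saw}(y_L)$ is the midpoint of $I_e$, $|y_L-10\Delta q|\le\Delta$, $y_F\ge9\Delta$ and $y_D\in P^{+1}$. Define $O_*$ and its core by the first two conditions alone. The regions are disjoint compact polyhedral sets, and each contains its core in its interior. Choose PWA functions $\beta_e$ with values in $[0,1]$ that equal $1$ on the core and $0$ outside $O_e$.

On $O_e$, set
$$F_D=A^{\oplus6}y_D+\Pi_U(M\operatorname{saw}(y_D)),\qquad F_L=10\Delta q',\qquad F_F=10\Delta\beta_e.$$
Here $\Pi_U$ is the orthogonal projection onto $U$, and $\operatorname{saw}$ acts on each coordinate. For the halting edge, use $F_F=3\theta_0\beta_e$ instead. On $O_*$, set $F_D=0$ and $F_F=10\Delta\beta_*$, and let $F_L$ be the label of the initial vertex.

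Let $F_F=0$ outside the regions. Extend $F_D$ and $F_L$ to PWA functions with the same bounds, and set the remaining coordinates of $F$ to zero. Apart from the halting flag, all these values have a bound independent of $\theta_0$. Choose $\theta_0$ to exceed this bound by more than $\Delta$. The construction is effective.

**Correctness.** Consider a $1$-trajectory from $S_0^{+1}$. If $y_t\in O_e$ for an edge $e$, the registers make a loose move along $e$. The flag condition forces $t\ge1$ and $F_F(y_{t-1})>0$. So $y_{t-1}$ lies in some region, and by the label condition its target vertex is the source of $e$. Tracing back to the last restart gives a loose run of the program. If the machine does not halt, the halting edge is never used, and $\|s_t\|\le\theta_0$ for all $t$.

Suppose the machine halts. At every state of $X_{2\theta_0}$, noise of radius $r_0$ can produce any desired values of $\operatorname{saw}$. It can therefore force a restart and then follow a strict halting run through the cores. The final flag exceeds $2\theta_0$. Lemma 2, with $Z$ empty, gives $p=0$. ∎

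### C.3 Proof of Theorem 5

The nine coordinates are a scratch register $x_0$, counters $x_1,x_2$, clocks $c_1,c_2$, line registers $m,m'$, and a phase $(\varphi,\psi)$. Hats denote observations. Put $b=4$, $\zeta=3200$ and $\gamma=1/200$, so that $\varepsilon_k=2\cdot8^{-k}$.

Initially the counters lie in $[\zeta,\zeta+1]$ and all other coordinates lie in $[0,1]$. For a machine with lines $0,\dots,K-1$, put $\theta_0=2\zeta+10K$ and $G=10\theta_0$. The policy is the sum of the updates described below.

The *level* $\xi$ of each of the first five coordinates is its value plus $r$. Its observation is $\xi-V$, where the variables $V$ are independent and uniform on $[0,2r]$. Subtracting $\min((\xi-V)^+,g)$, for any $g\ge0$, leaves a level in $[\min(\xi,V),\xi]$. If $g\ge\xi$, it leaves exactly $\min(\xi,V)$. Levels thus stay positive almost surely.

**The Phase.** For an axis-parallel rectangle $Q$, possibly unbounded, define the gate
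$$g[Q]=\min\big(1,(2-\operatorname{dist}((\hat\varphi,\hat\psi),Q))^+\big).$$
It equals $1$ when the true phase is in $Q$, and $0$ when the true phase is at distance at least $3$ from $Q$. The phase makes four moves.

| Move | Update |
|---|---|
| Right | add $\gamma\min(\hat c_1^+,g[\varphi\le30,\psi\le10])+\gamma\min(\hat c_2^+,g[30\le\varphi\le100,\psi\le10])$ to $\varphi$ |
| Up | add $g[\varphi\ge90,\psi\le60]$ to $\psi$ |
| Left | subtract $g[\varphi\ge-10,\psi\ge50]$ from $\varphi$ |
| Down | subtract $g[\varphi\le0,\psi\ge0]$ from $\psi$ |

Time is divided into stages, beginning with a Right stage. A stage ends when the next move in the cyclic order is first nonzero. By induction, the four stages satisfy $\psi<13$, $\varphi>87$, $\psi>47$ and $\varphi<3$, respectively. In each stage the opposite move is off, and the other coordinate can change only in the direction that opens the current gate. The phase stays in $[-110,110]^2$.

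Every stage ends almost surely. Its gate was positive for some noise value at the start of the stage. By continuity and monotonicity, the gate exceeds a fixed positive value with a fixed positive probability at each later step, until the next gate is fully open. Right also needs a positive clock observation. This has probability bounded below, because the level of $c_1$ is constant and positive while $\varphi\le30$, and that of $c_2$ is while $\varphi\ge30$, as the windows below show. The same observation ends the Down stage once $\psi\le10$.

**The Windows.** Let $(a_1,\dots,a_6)=(10,40,50,60,70,80)$ and $g_j=G\cdot g[a_j\le\varphi\le a_j+3,\ \psi\le20]$. These gates open only in Right stages, one at a time and in order. Line $l$ is stored as a value within $1$ of $10l$. The windows act as follows.

1. Subtract $\min(\hat c_2^+,g_1)$ from $c_2$.
2. Subtract $\min(\hat c_1^+,g_2)$ from $c_1$.
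3. Add $\operatorname{next}(\hat m,\hat x_1,\hat x_2)-\hat m'$, clipped to $[-g_3,g_3]$, to $m'$.
4. If the line in $m$ updates counter $i$, transfer $\min(\hat x_i^+,g_4)$ from $i$ to $0$ with factor $\alpha$.
5. In that case, transfer $\min(\hat x_0^+,g_5)$ from $0$ to $i$ with factor $1$.
6. Add $\operatorname{code}(\hat m')-\hat m$, clipped to $[-g_6,g_6]$, to $m$.

The PWA function $\operatorname{code}$ equals $10l$ within distance $2$ of $10l$. The PWA function $\operatorname{next}$ reads the line in the same way. It treats $\hat x_i\ge0.8\zeta$ as a zero counter and $\hat x_i\le0.5\zeta$ as a positive one. It returns ten times the next line, or $3\theta_0$ at the halting line. The conditions in windows 4 and 5 are implemented by including in the minimum a nonnegative PWA function of $\hat m$ that equals $G$ near the relevant line codes and $0$ near the others.

In windows 3 and 6, a fully open gate puts the register within $1$ of its target. Later partial updates keep it there. Each cycle of the phase therefore executes one instruction, provided that the counters are read correctly.

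**The Error Probability.** When $\varphi$ enters $[a_j,a_j+3]$, exactly one clock drives it. Let $c$ be that clock's level, which is constant throughout the window. Each step advances $\varphi$ by at most $\gamma\min(c,1)$. So the gate is fully open for the next $T=\lceil1/(\gamma c)\rceil$ steps.

A register drained in this window ends at a level no larger than the minimum of its next $T$ variables $V$. The number $T$ is known on entry, so this minimum has conditional expectation
$$\frac{2r}{T+1}\le2\gamma c.$$

The clocks start at level at most $2$, and each is drained while the other drives. After window 1 of cycle $k$, the expected level of $c_2$ is therefore at most $2(2\gamma)^{2k-1}$. Consider the three minima belonging to $x_1,x_2$ in window 4 and to $x_0$ in window 5. Each has expectation at most $2(2\gamma)^{2k}$. These estimates involve only the phase and the clocks. By Markov's inequality, the probability that one of the minima exceeds $\varepsilon_k$ in some cycle $k$ is at most
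$$\sum_{k\ge1}3(32\gamma^2)^k<0.01.$$

Outside this event, we apply Lemma 6 inductively. All levels stay below $2\zeta<G$, every residue in cycle $k$ is at most $\varepsilon_k$, and every counter is read correctly. If the machine does not halt, the state stays in $X_{\theta_0}$. If it halts, $m'$ reaches at least $3\theta_0-1>2\theta_0$. ∎
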